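# Universal Consistency with Complex Losses and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

General consistency guarantees for constrained classification assume a Slater-type condition or a known bound on the Lagrange multipliers. We determine when a single algorithm can be consistent for *every* distribution. The answer covers all continuous losses and constraints on the confusion matrix, with any number of classes and protected groups. Say that a randomized classifier has a *floor* if, within each group, every label it uses has probability bounded away from zero at all instances. We prove that the best loss attainable with universally vanishing constraint violation is exactly the infimum over feasible classifiers with a floor. This value is also the limit of the optimal loss under vanishing label noise. A plug-in algorithm attains it by setting its own constraint slack from the data. It follows that exact multiclass equalized odds, demographic parity, coverage and quantification constraints are universally learnable for every continuous loss. Recall at fixed precision is not, and neither is accuracy under predictive parity or sufficiency.

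## 1 INTRODUCTION

A classifier must often meet side conditions as well as keep a loss small. Some common conditions can always be met, but possibly with no room to spare:

- **Precision constraints:** A retrieval system maximizes recall while keeping precision at least $\tau$. Returning nothing is always feasible.
- **Fairness constraints:** Equalized odds [11] equates error rates across groups. Predictive parity [5] equates precisions.
- **Quantification constraints:** The predicted class frequencies must equal the true ones.

Narasimhan [14] expresses such problems through the confusion matrix and solves them by reduction to cost-sensitive learning. His COCO algorithm is consistent: its regret and constraint violation vanish as the sample grows. The guarantee requires an input $B\ge 2\max_k\lambda_k^*$, where $\lambda^*$ is the vector of optimal Lagrange multipliers. These depend on the unknown distribution.

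Unconstrained classification needs no such input, since Stone's theorem [19] gives one algorithm that is consistent for every distribution. We ask which constrained problems have a Stone's theorem. In particular, can $B$ be chosen from the data?

The difficulty is that constraints must be relaxed to absorb the error in the estimated class probabilities. That error is not observable and can decay arbitrarily slowly [9, 1]. Too little slack may exclude every good classifier, while too much leaves a violation.

We give an exact answer in three parts. First, a plug-in algorithm has vanishing violation on every distribution and attains the best loss $L^\circ$ among feasible classifiers with a floor. Second, no algorithm with vanishing violation can guarantee less than $L^\circ$. Third, the equality of $L^\circ$ with the optimal loss is a finite-dimensional condition on the problem. For convex constraints, this identifies the exact replacement for Slater's condition.

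The gap can be as large as possible. Take any algorithm whose violation of a precision constraint always vanishes. There is a distribution on which recall 1 is feasible, yet the algorithm's recall tends to 0 along a subsequence of sample sizes.

**Related Work.** Optimization over achievable confusion matrices was developed in [15, 14]. The general guarantees of Narasimhan et al. [16] and Chzhen et al. [7] assume strict feasibility. Barthakur and Chamon [2] allow equality constraints under an interior-point assumption. Chzhen et al. [6] prove consistency for binary equal opportunity under distributional assumptions. Xian and Zhao [22] treat multiclass fairness, with an excess risk bound that deteriorates as the fairness tolerance shrinks. Closest to our question, Rahimi et al. [17] study constrained learning with universal hypothesis classes under a Slater margin. They remark that they know of no information-theoretic barrier associated with that margin. We show that a barrier does appear when the margin is zero, and we determine the problems it affects.

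Several of our tools have precedents. Topological criteria for consistent testing appear in [8], and [3] uses Baire category for this purpose. Hiding structure at scales a sample cannot resolve is familiar from [9, 18]. Sutherland [20] studies the limits of pointwise consistent testing of conditional independence. Our slack is set by a low-degree calibration error in the sense of [10]. Our condition for convex constraints resembles the quasi-relative interior condition that Borwein and Lewis [4] use for duality.

## 2 PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|_1$ sums absolute entries, and $|\cdot|$ is the Euclidean norm.

Let $D$ be the distribution of an instance, a protected attribute and a label, $(X,A,Y)\in\mathbb R^d\times[M]\times[n]$, with $n\ge2$. The case $M=1$ has no attribute. Put $p_a=\mathbf P(A=a)$, and ignore groups with $p_a=0$. Let $\mathbf E_a$ denote expectation given $A=a$. Let $\eta(x,a)\in\Delta_n$ be the conditional law of $Y$, and put $\pi^a=\mathbf E_a\eta$.

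A classifier is a measurable map $h:\mathbb R^d\times[M]\to\Delta_n$. For bounded $f:\mathbb R^d\times[M]\to\mathbb R^n$, define the array $C[f,h]^a_{ij}=p_a\mathbf E_a[f_ih_j]$. Then

$$\|C[f,h]-C[f',h]\|_1\le \mathbf E\|f-f'\|_1. \tag{1}$$

The *confusion array* $C^D[h]=C[\eta,h]$ is the joint law of the attribute, the label and the prediction. It lies in the simplex $\Omega$ of all such laws. Its *marginal* is the law of $(A,Y)$.

The set $\mathcal C_D$ of all arrays $C^D[h]$ is convex. It is compact, by weak-* compactness of the set of classifiers. Its support function is $W\mapsto\mathbf E\max_j\sum_iW^A_{ij}\eta_i$, so it depends only on the law of $(A,\eta(X,A))$.

**Problems.** A problem consists of Borel functions $\psi:\Omega\to[0,R]$ and $\phi_1,\dots,\phi_K:\Omega\to\mathbb R$, thresholds $\epsilon_k$, and a set of admissible marginals. We assume only that these functions are continuous at every array with an admissible marginal. For the G-mean or the F-measure, for example, we admit the marginals in which every class occurs. "Every $D$" means every distribution with an admissible marginal.

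Put $\phi=\max_k(\phi_k-\epsilon_k)$. The loss and violation of $h$ are

$$L(h;D)=\psi(C^D[h]),\qquad g(h;D)=\phi(C^D[h])_+ .$$

A classifier is *feasible* if its violation is zero, and $D$ is feasible if it has a feasible classifier. We also allow the answer $\bot$ ("infeasible"), with loss $R+1$ and violation $0$. Let $L^*(D)$ be the least loss of an answer with no violation. It equals $R+1$ exactly when $D$ is infeasible.

For a given $D$, let $\omega(t)$ be the supremum of $|\psi(C)-\psi(C')|$ over $C,C'\in\Omega$ such that $\|C-C'\|_1\le t$ and $C$ has the marginal of $D$. By compactness, $\omega(t)\to0$ as $t\to0$.

An algorithm, possibly randomized, maps a sample $S\sim D^m$ to an answer $h_S$. It is ***safe*** if $g(h_S;D)\to0$ in probability for every $D$. It is ***universally consistent*** if, in addition, $(L(h_S;D)-L^*(D))_+\to0$ in probability for every $D$. On feasible distributions this is the notion of consistency in [14].

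**Floors and label noise.** A classifier has *floor* $c\in(0,1]$ if, for each pair $(a,j)$, the function $h_j(\cdot,a)$ is either identically zero or everywhere at least $c$. Let $L_c(D)$ be the infimum of the loss over feasible classifiers with floor $c$, or $R+1$ if there are none. Define

$$L^\circ(D)=\inf_{c>0}L_c(D)\ \ge\ L^*(D).$$

For $\rho\in[0,1]$, let $D_\rho$ redraw each label from $\pi^A$ with probability $\rho$. Its class probabilities are $(1-\rho)\eta+\rho\pi^A$, and its marginal is that of $D$.

**Lemma 1.** *For $0<\rho<1$, we have $L^\circ(D)\le L^*(D_\rho)\le L_\rho(D)$. Hence $L^\circ(D)=\lim_{\rho\downarrow0}L^*(D_\rho)$.*

All numbered results are proved in the appendix.

## 3 ALGORITHM

Split the sample into $S_1$ and $S_2$, with $|S_2|=N=\lfloor m/2\rfloor$. Fit any class probability estimator $\hat\eta:\mathbb R^d\times[M]\to\Delta_n$ on $S_1$. On $S_2$, define the *observed* and *predicted* confusion arrays

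$$\mathrm{conf}[h]^a_{ij}=\frac1N\sum_{l}\mathbf 1(a_l=a,\,y_l=i)\,h_j(x_l,a),$$

$$\widetilde C[h]^a_{ij}=\frac1N\sum_{l}\mathbf 1(a_l=a)\,\hat\eta_i(x_l,a)\,h_j(x_l,a).$$

The predicted arrays form a polytope $\widetilde{\mathcal C}$. A linear cost $W$ is minimized over it by the plug-in classifier $\operatorname{argmin}_j\sum_iW^a_{ij}\hat\eta_i(x,a)$, with ties going to the smallest index. Every point of $\widetilde{\mathcal C}$ therefore comes from a mixture of plug-in classifiers.

To set the slack, we regard $\hat\eta$ itself as a randomized classifier and compare its predicted and observed arrays. Suppose for now that $\phi$ is $G$-Lipschitz in $\|\cdot\|_1$, and put

$$\xi=10\,n\sqrt{M\log(mn)/m}.$$

**Algorithm 1: Self-checking plug-in**

1. Fit $\hat\eta$ on $S_1$.
2. Compute $\hat s=\|\widetilde C[\hat\eta]-\mathrm{conf}[\hat\eta]\|_1$ and $r=3\sqrt{n(\hat s+2\xi)}+\xi$.
3. If $\min_{C\in\widetilde{\mathcal C}}\phi(C)>Gr$, output $\bot$.
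4. Otherwise, minimize $\psi(\widetilde C[h])$ to within $1/m$, subject to $\phi(\widetilde C[h])\le2Gr$. Output the solution as a mixture of plug-in classifiers.

The statistic $\hat s$ does not bound the error of $\hat\eta$. For instance, it is small for the uninformative estimate $\pi^A$. It does bound the error in the mean of $\hat\eta$, and the error in directions along which $\eta$ does not vary. We will show that a classifier with a floor can absorb all the remaining error exactly, once that error is small.

Suppose $\psi$ and the $\phi_k$ are convex on arrays with a fixed marginal. Then steps 3 and 4 are convex programs with an exact cost-sensitive oracle, of the kind solved in [14, 16]. Step 3 supplies a Slater point with margin $Gr$ for step 4, so the multipliers there sum to at most $R/(Gr)$. Thus $B=2R/(Gr)$ is a valid multiplier bound for that step, computed from the data.

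## 4 CONSISTENCY GUARANTEES

**Upper Bound.** Let $\gamma_D$ be the smallest nonzero eigenvalue among the matrices $p_a\mathrm{Cov}(\eta\mid A=a)$, or $\infty$ if they all vanish. This number is positive for every $D$. The algorithm does not use it.

**Theorem 1 (Regret Bound).** *Let $\phi$ be $G$-Lipschitz and $m\ge2$. Fix $D$ and $S_1$, and put*

$$e=\mathbf E\|\hat\eta-\eta\|_1,\qquad \bar r=3\sqrt{n(e+4\xi)}+\xi .$$

*With probability at least $1-1/m$, the output $\bar h$ of Algorithm 1 satisfies*

$$g(\bar h;D)\le3G\bar r .$$

*For any fixed $c\in(0,1]$ with $c\ge6e/\gamma_D$, with probability at least $1-1/m$ it also satisfies*

$$L(\bar h;D)\le L_c(D)+2\omega(\bar r)+2/m .$$

These bounds involve no convexity, duality or multipliers. In exchange, they depend on $\sqrt e$, whereas the bound of [14] with a known $B$ is linear in $e$.

**Lower Bound.** Given $D$, let $\mathcal E(D)$ consist of the distributions $D'$ such that:

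- $X$ is uniform on $[0,1)$, embedded in $\mathbb R^d$, and is independent of $A$;
- the pair $(A,\eta'(X,A))$ has the same law as $(A,\eta(X,A))$ under $D$.

This family is nonempty, and it is complete in the metric $\mathbf E\|\eta'-\eta''\|_1$. Its members share the sets $\mathcal C_D$ and $\mathcal C_{D_\rho}$. They therefore share $L^*$ and, by Lemma 1, $L^\circ$.

**Theorem 2 (Matching Lower Bound).** *Fix a safe algorithm and any $D$. For every $D'$ in a dense $G_\delta$ subset of $\mathcal E(D)$, there are sample sizes $m_k\to\infty$ such that*

$$\mathbf P_{S\sim (D')^{m_k}}\big(L(h_S;D')>L^\circ(D)-1/k\big)>1-1/k .$$

*Safety is needed only on the noisy versions, with sufficiently small $\rho>0$, of members of $\mathcal E(D)$. These are all feasible if $L^\circ(D)\le R$.*

**Characterization.** The two bounds together answer our question.

**Theorem 3 (Universal Consistency).** *Every problem has a safe algorithm with $(L(h_S;D)-L^\circ(D))_+\to0$ in probability for every $D$. Moreover, the following are equivalent.*

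1. *A universally consistent algorithm exists.*
2. *$L^\circ(D)=L^*(D)$ for every $D$.*
3. *$L^*(D_\rho)\to L^*(D)$ as $\rho\downarrow0$, for every $D$.*
4. *For every array $C$ with admissible marginal and $\phi(C)\le0$, and every $\nu>0$, there are row-stochastic $n\times n$ matrices $P^1,\dots,P^M$ with the following properties. Each column of each $P^a$ is either zero or entrywise positive. The array $C'=(C^aP^a)_a$ satisfies $\phi(C')\le0$ and $\psi(C')\le\psi(C)+\nu$.*

Condition 4 involves finitely many real variables. For semialgebraic problems with rational coefficients, universal learnability is therefore decidable, by Tarski's decision procedure for the first-order theory of the reals [21].

**Convex Constraints.** Call a pair $(a,j)$ *usable* under $D$ if some feasible classifier predicts $j$ in group $a$ with positive probability.

**Theorem 4 (Exact Constraint Qualification).** *Let $D$ be feasible, and suppose its feasible confusion arrays form a convex set. Then $L^\circ(D)=L^*(D)$ for every continuous loss if and only if some feasible classifier has a floor and uses every usable pair.*

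*If such a classifier has floor $c_0$, then $L_c(D)\le L^*(D)+\omega(2c/c_0)$ for all $0<c\le c_0$. If none exists, the equality fails for a convex Lipschitz loss.*

Slater's condition implies this one: mix a strictly feasible classifier with a small amount of the uniform classifier. Unlike Slater's condition, it can hold for equality constraints.

## 5 APPLICATIONS

Constraints involving ratios are written with their denominators cleared, and the KL divergence is truncated above its threshold. In the binary examples, the labels are $\{0,1\}$ and $\eta$ denotes the probability of label 1.

| Constraint | Universally learnable? |
|---|---|
| Coverage, demographic parity, quantification, churn | Yes, for every loss and threshold |
| Equalized odds, including tolerance zero | Yes, for every loss |
| Precision at least $\tau$ | No, for recall |
| Exact predictive parity or sufficiency | No, for 0-1 loss |

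**Example 1 (Coverage, demographic parity, quantification and churn).** These constraints depend only on the laws of $(A,Y)$ and of $(A,\text{prediction})$. For churn, we take the deployed classifier to be deterministic and include its prediction in $A$. Label noise changes neither law, so an optimal classifier stays feasible under $D_\rho$, and its loss varies continuously. By Lemma 1, every combination of these constraints is learnable.

**Example 2 (Equalized odds).** For a fixed marginal, the feasible set is convex. It contains the uniform classifier, which has floor $1/n$, so Theorem 4 applies. For a fixed Lipschitz loss, Algorithm 1 has regret $O(ne/\gamma_D+\bar r)$ once $e\le\gamma_D/(12n)$.

Learnability also holds when the attribute is unavailable at prediction time. Take $M=1$, treat the pair (label, attribute) as the label, and read only the first component of each prediction.

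**Example 3 (Recall at fixed precision).** Fix $\tau\in(0,1]$. Minimize one minus recall subject to $\tau C_{01}-(1-\tau)C_{11}\le0$, that is, $\mathbf E[(\eta-\tau)h_1]\ge0$.

Let $\eta$ equal $0$ or $\tau$ with equal probability. Predicting 1 exactly where $\eta=\tau$ is feasible and has recall 1. A classifier with a floor that uses label 1 also uses it where $\eta=0$, so it is infeasible. Hence

$$L^*(D)=0,\qquad L^\circ(D)=1 .$$

For this example, Theorem 2 uses only distributions with two-valued $\eta$. On each of them the problem is a feasible linear program, so strong duality holds and finite multipliers exist. A valid $B$ therefore exists for each one, but no rule for choosing $B$ from the data makes COCO consistent on all of them.

**Example 4 (Predictive parity and sufficiency).** With two groups, consider the equation $C^1_{1j}C^2_{0j}=C^1_{0j}C^2_{1j}$. Predictive parity imposes it for $j=1$, and sufficiency imposes it for both values of $j$. Both are always feasible: predict 0 in one group and 1 in the other.

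Let $(A,\eta)$ be uniform on $\{(1,0),(1,\tau),(2,\tau)\}$, where $2/3<\tau<1$. Predicting 1 where $\eta=\tau$ satisfies both criteria. Now suppose a classifier with a floor uses label 1 in both groups. Its precision is $\tau$ in group 2 and less than $\tau$ in group 1, so it is infeasible. Every feasible classifier with a floor thus misses all the positives of some group. For the 0-1 loss,

$$L^*(D)\le\tfrac23(1-\tau)<\tfrac13\tau\le L^\circ(D).$$

**Scope of the barrier.** The gap is a boundary phenomenon. The function $\rho\mapsto L^*(D_\rho)$ is nondecreasing by (2) below, and $L^\circ(D_\rho)$ is its right limit. For each $D$, a gap therefore occurs at only countably many noise levels.

Repeated labels remove the barrier. Suppose $N'\to\infty$ additional instances each carry two conditionally independent labels, with indicator vectors $\mathbf 1_Y$ and $\mathbf 1_{Y'}$. Following the pairing idea of [12], use the identity

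$$\mathbf E\langle\hat\eta-\mathbf 1_Y,\hat\eta-\mathbf 1_{Y'}\rangle=\mathbf E|\hat\eta-\eta|^2 .$$

Let $\hat u$ be the empirical version of the left side, and set $r=\sqrt{n(\hat u+N'^{-1/4})_+}+\xi$. With a consistent $\hat\eta$, we have $r\to0$ in probability, and $r\ge e+\xi$ with probability tending to one. The proof of Theorem 1 then applies with $h=h'$ an optimal classifier, so every problem becomes learnable.

## 6 CONCLUSION

A constrained problem admits a universally consistent algorithm exactly when its optimal loss is continuous under vanishing label noise. When continuity fails, the limit $L^\circ$ is the best loss that a safe algorithm can guarantee, and a plug-in method attains it.

One variant remains open. A learner might be promised that $D$ is feasible and be allowed to behave arbitrarily otherwise. Our bounds still match on every distribution that has a feasible classifier with a floor. This includes all distributions when the constraints are always feasible, by Lemma 1. We do not know the best guarantee under the promise on the remaining distributions.

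## A PROOFS

### A.1 Proof of Lemma 1

Let $q[h]$ be the classifier that predicts with the constant distribution $\mathbf E_ah$ in group $a$. Expanding both sides gives

$$C^{D_\rho}[h]=C^D\big[(1-\rho)h+\rho\,q[h]\big]. \tag{2}$$

If $\mathbf E_ah_j=0$, then $h_j(\cdot,a)$ vanishes almost surely. After changing $h$ on a null set, the classifier on the right of (2) therefore has a floor. This proves $L^\circ(D)\le L^*(D_\rho)$.

Conversely, let $h'$ have floor $\rho$. Then $h=(h'-\rho q[h'])/(1-\rho)$ is a classifier with $q[h]=q[h']$. By (2), $C^{D_\rho}[h]=C^D[h']$, so $L^*(D_\rho)\le L_\rho(D)$. Finally, $L_\rho(D)$ decreases to $L^\circ(D)$ as $\rho\downarrow0$. ∎

### A.2 Proof of Theorem 1

Let $s=\|C[\hat\eta,\hat\eta]-C[\eta,\hat\eta]\|_1$ be the population version of $\hat s$. By (1), $s\le e$. The main step replaces the unobservable error $e$ by a function of $s$.

**Lemma 2.** *If $h$ has floor $c\ge6e/\gamma_D$, there is a classifier $h'$ with*

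$$\|C[\hat\eta,h']-C^D[h]\|_1\le3\sqrt{ns}.$$

*Proof.* We work in one group $a$ at a time. Put

$$Z=\eta-\pi^a,\qquad U=\hat\eta-\mathbf E_a\hat\eta,\qquad \Sigma=\mathbf E_a[ZZ^\top].$$

Let $V$ be the range of $\Sigma$, let $\Pi$ be the orthogonal projection onto $V$, and let $Q=I-\Pi$. Then $Z\in V$ almost surely, and $|Z|\le\sqrt2$ everywhere. Define

$$\bar Z=\Pi U,\qquad\bar\eta=\pi^a+\bar Z .$$

The vector $\bar\eta$ need not lie in the simplex.

*Step 1: there is a classifier $h'$ with $C[\bar\eta,h']=C[\eta,h]$.* If $V=\{0\}$, take $h'=h$ in this group. Otherwise, let $\lambda$ be the least eigenvalue of $\Sigma$ on $V$, and let $e_a=\mathbf E_a\|\hat\eta-\eta\|_1$. Since $p_ae_a\le e$ and $p_a\lambda\ge\gamma_D$, we have $6e_a\le c\lambda\le\lambda$.

Almost surely, $\bar Z-Z$ is the projection of $(\hat\eta-\eta)-\mathbf E_a(\hat\eta-\eta)$. Hence $\mathbf E_a|\bar Z-Z|\le2e_a$. The operator $H=\mathbf E_a[\bar ZZ^\top]$ maps $V$ to $V$, and

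$$\|H-\Sigma\|_{\rm op}\le2\sqrt2\,e_a\le\lambda/2 .$$

So $H$ is invertible on $V$, with inverse of norm at most $2/\lambda$. Set

$$\beta_j=H^{-1}\mathbf E_a[(Z-\bar Z)h_j],\qquad h'_j=h_j+\langle\beta_j,Z\rangle .$$

Three facts show that $h'$ is a classifier:

- $\sum_j\beta_j=0$, because $Z$ and $\bar Z$ have mean zero.
- $\beta_j=0$ whenever $h_j(\cdot,a)\equiv0$.
- For every other $j$, $|\langle\beta_j,Z\rangle|\le4\sqrt2\,e_a/\lambda\le c\le h_j$.

Finally, since $\mathbf E_aZ=0$,

$$\mathbf E_a[\bar\eta h'_j]=\pi^a\mathbf E_ah_j+\mathbf E_a[\bar Zh_j]+H\beta_j=\mathbf E_a[\eta h_j].$$

*Step 2: $\mathbf E\|\hat\eta-\bar\eta\|_1\le3\sqrt{ns}$.* Let $\Gamma=\mathbf E_a[(\hat\eta-\eta)\hat\eta^\top]$ and $s_a=\|\Gamma\|_1$. Then $s_a\le2$ and $s=\sum_ap_as_a$. The vector $b=\mathbf E_a\hat\eta-\pi^a$ consists of the row sums of $\Gamma$, so $\|b\|_1\le s_a$.

The vector $Q\eta$ is almost surely constant, and $U$ has mean zero. Therefore

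$$\mathbf E_a|QU|^2=\mathbf E_a\langle Q(\hat\eta-\eta),U\rangle=\sum_{i,j}Q_{ij}\Gamma_{ij}-\langle Qb,\mathbf E_a\hat\eta\rangle\le2s_a,$$

where we used $|Q_{ij}|\le1$ and $|\mathbf E_a\hat\eta|\le1$. Since $\hat\eta-\bar\eta=QU+b$,

$$\mathbf E_a\|\hat\eta-\bar\eta\|_1\le\sqrt{2ns_a}+s_a\le3\sqrt{ns_a}.$$

Averaging over groups and applying Jensen's inequality proves Step 2. The lemma follows from the two steps and (1). ∎

**Lemma 3.** *Fix $S_1$ and a classifier $h'$. With probability at least $1-1/m$, we have $|\hat s-s|\le2\xi$, and*

$$\|\widetilde C[h]-C[\hat\eta,h]\|_1\le\xi$$

*for $h=h'$ and for all mixtures $h$ of plug-in classifiers.*

*Proof.* We bound the deviations of $\widetilde C[h]$ for plug-in $h$, together with those of $\widetilde C[h']$, $\widetilde C[\hat\eta]$ and $\mathrm{conf}[\hat\eta]$. Mixtures follow by convexity. Each $\ell_1$ deviation is a maximum, over $2^{Mn^2}$ sign arrays, of the deviation of an average of $[-1,1]$-valued variables.

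On $N$ points, a plug-in classifier is determined by the signs of at most $Nn^2$ linear forms in the $Mn^2$ entries of $W$. There are at most $(2Nn^2+1)^{Mn^2}$ such sign patterns. The function class thus has at most

$$J=2^{Mn^2}\big((2Nn^2+1)^{Mn^2}+3\big)\le(mn)^{3Mn^2}$$

restrictions to any sample. Symmetrization, Massart's lemma and McDiarmid's inequality [13] bound its largest deviation by $2\sqrt{2\log J/N}+\sqrt{2\log m/N}$, with probability at least $1-1/m$. Since $N\ge m/3$ and $n\ge2$, this is at most $\xi$. ∎

We now prove the theorem. On the event of Lemma 3,

$$3\sqrt{ns}+\xi\le r\le\bar r .$$

Also $e+\xi\le\bar r$, because $e\le2$. If $\bar h\ne\bot$, then (1) gives

$$\|\widetilde C[\bar h]-C^D[\bar h]\|_1\le e+\xi\le\bar r. \tag{3}$$

Hence $g(\bar h;D)\le2Gr+G\bar r\le3G\bar r$. If $\bar h=\bot$, the violation is zero.

The loss bound is trivial when $L_c(D)=R+1$. Otherwise, choose a feasible $h$ with floor $c$ and loss at most $L_c(D)+1/m$. Let $h'$ be given by Lemma 2. It does not depend on $S_2$, so Lemma 3 applies to it and gives

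$$\|\widetilde C[h']-C^D[h]\|_1\le 3\sqrt{ns}+\xi\le r .$$

Thus $\phi(\widetilde C[h'])\le Gr$. The algorithm passes step 3, and $\widetilde C[h']$ is feasible in step 4. It follows that

$$\psi(\widetilde C[\bar h])\le L_c(D)+\omega(\bar r)+2/m .$$

By (3), passing to $C^D[\bar h]$ adds at most $\omega(\bar r)$. ∎

### A.3 Proof of Theorem 2

Identify members of $\mathcal E=\mathcal E(D)$ with their class probability functions, and write $\mathrm d(\eta',\eta'')=\mathbf E\|\eta'-\eta''\|_1$. For distributions with the same law of $(X,A)$, the laws of $m$-samples differ in total variation by at most $m\,\mathrm d(\eta',\eta'')$.

We first show that a random rearrangement of the instances imitates label noise.

**Lemma 4.** *Let $\eta'\in\mathcal E$, let $\rho\in(0,1)$ be rational, and fix $m$ and $\nu>0$. There is a random $\eta''\in\mathcal E$, taking finitely many values, such that:*

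- *$\mathrm d(\eta',\eta'')\le2\rho$ always;*
- *drawing $\eta''$ and then an $m$-sample from it gives a law within total variation $\nu$ of $(D'_\rho)^m$.*

*Proof.* Cut $[0,1)$ into $T$ equal intervals, where $\rho T$ is an integer. Select $\rho T$ intervals uniformly at random, and permute them uniformly by translations. Call the resulting map $\sigma$, and put $\eta''(x,a)=\eta'(\sigma(x),a)$. The map preserves measure and moves a set of measure at most $\rho$. So $\eta''\in\mathcal E$ and $\mathrm d(\eta',\eta'')\le2\rho$.

We compare the two sample laws as $T\to\infty$. Replace $\eta'(\cdot,a)$ by its averages over the intervals. This preserves $\pi^a$ and changes $\eta'$ by $o(1)$ in $L_1$. It therefore changes both laws by $o(1)$, uniformly in $\sigma$.

With probability $1-o(1)$, the instances lie in distinct intervals $t_1,\dots,t_m$. Condition on such instances and on their attributes. Under either law, the $l$-th label is drawn from the value of $\eta'(\cdot,a_l)$ on a random interval $t'_l$:

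- Under rearrangement, $t'_l=\sigma(t_l)$. Call $l$ selected if $t_l$ is a selected interval.
- Under label noise, each $l$ is selected independently with probability $\rho$. A selected index receives an independent uniform $t'_l$, and any other index has $t'_l=t_l$.

The two laws of the selected index set differ by $o(1)$. Under both, with probability $1-O(m^2/(\rho T))$, the intervals assigned to selected indices are distinct and avoid $\{t_1,\dots,t_m\}$. Given this event and the selected set, they are uniform among all such tuples. This holds because both constructions are invariant under relabeling the other $T-m$ intervals. The total variation distance is thus $o(1)$. ∎

Write $L^\circ=L^\circ(D)$. Let $\mathcal U_k$ be the set of $\eta'\in\mathcal E$ for which some $m\ge k$ satisfies

$$\mathbf P_{S\sim(D')^m}\big(L(h_S;D')>L^\circ-1/k\big)>1-1/k. \tag{4}$$

By Baire's theorem, it suffices to show that each $\mathcal U_k$ is open and dense.

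*Openness.* If (4) holds, it still holds after both lower bounds are raised by some small $\theta>0$. Moving $\eta'$ by a distance $t$ changes the sample law by at most $mt$. By (1), it changes the loss of every answer by at most $\omega(t)$. So (4) persists when $t$ is small.

*Density.* Fix $\eta'\in\mathcal E$ and an arbitrarily small rational $\rho>0$ with $\omega(4\rho)<1/(2k)$. The set $\mathcal C_{D'_\rho}$ is compact, and $\psi$ and $\phi$ are continuous on it. Hence every answer with sufficiently small violation under $D'_\rho$ has loss greater than

$$L^*(D'_\rho)-\frac1{2k}\ \ge\ L^\circ-\frac1{2k},$$

where the inequality is Lemma 1. The algorithm is safe on $D'_\rho$. So for some $m\ge k$, the event

$$\mathcal B=\big\{L(h_S;D'_\rho)>L^\circ-1/(2k)\big\}$$

has probability greater than $1-1/(2k)$ under $(D'_\rho)^m$.

Apply Lemma 4 with $\nu=1/(2k)$. Some value of $\eta''$ gives the same event $\mathcal B$ probability greater than $1-1/k$ under $(D'')^m$. The class probabilities of $D''$ and $D'_\rho$ are within distance $4\rho$. On $\mathcal B$, therefore,

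$$L(h_S;D'')>L^\circ-\frac1{2k}-\omega(4\rho)>L^\circ-\frac1k .$$

Thus $\eta''\in\mathcal U_k$, and it lies within $2\rho$ of $\eta'$. This proves density.

We used safety only on the distributions $D'_\rho$ with small $\rho$. If $L^\circ\le R$, some feasible classifier has a floor $c$. Lemma 1 then shows that these distributions are feasible for $\rho<c$. ∎

### A.4 Proof of Theorem 3

We first remove the Lipschitz assumption. Let $\mathcal F$ be the closure of $\{C\in\Omega:\phi(C)\le0\}$. Replace $\phi$ by the $\ell_1$ distance to $\mathcal F$, which is 1-Lipschitz. If $\mathcal F$ is empty, always output $\bot$.

The arrays with a given admissible marginal form a compact set, and $\phi$ is continuous at each of its points. On this set, the replacement leaves the feasible arrays unchanged. Moreover, if the distance to $\mathcal F$ tends to zero along a sequence in this set, then so does the original violation.

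Now run Algorithm 1 with a nearest-neighbor estimator in each group. By Stone's theorem [19], if the number of neighbors tends to infinity and is $o(m)$, then $e\to0$ in probability for every $D$. Theorem 1 gives safety. For each fixed $c>0$, the condition $c\ge6e/\gamma_D$ holds with probability tending to one, so $(L(h_S;D)-L_c(D))_+\to0$ in probability. Since $c$ is arbitrary, the first claim follows.

That claim proves 2 ⇒ 1. Theorem 2 proves 1 ⇒ 2, since all members of $\mathcal E(D)$ have the same $L^*$. Lemma 1 gives 2 ⇔ 3.

*2 ⇒ 4.* Given $C$, let $X$ take $n$ values, identified with $[n]$, and let $(A,Y,X)$ have law $C$. Predicting $X$ is feasible, so $L^\circ=L^*\le\psi(C)$. Hence some feasible classifier with a floor has loss at most $\psi(C)+\nu$. Its values at the $n$ instances are the rows of the required matrices $P^a$.

*4 ⇒ 2.* If $D$ is infeasible, both values equal $R+1$. Otherwise, apply condition 4 to $C=C^D[h^*]$ for an optimal $h^*$. The classifier $h(x,a)=(P^a)^\top h^*(x,a)$ has a floor and has confusion array $C'$. So $L^\circ(D)\le L^*(D)+\nu$ for every $\nu>0$. ∎

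### A.5 Proof of Theorem 4

Let $h_0$ be feasible, have floor $c_0$, and use every usable pair. Let $h^*$ be optimal. After a change on a null set, $h^*$ vanishes on every unusable pair, as does $h_0$.

For $\theta=c/c_0$, the classifier $(1-\theta)h^*+\theta h_0$ is feasible by convexity and has floor $c$. Its array is within $2\theta$ of $C^D[h^*]$. This gives the bound on $L_c(D)$, and letting $c\to0$ gives $L^\circ(D)=L^*(D)$.

Conversely, choose one feasible classifier for each usable pair and average them. The resulting array $C_0$ is feasible and uses every usable pair. For the convex Lipschitz loss $\psi(C)=\|C-C_0\|_1$, we have $L^*(D)=0$. If $L^\circ(D)=0$, there are feasible classifiers with floors whose arrays are arbitrarily close to $C_0$. A sufficiently close one uses every usable pair. ∎
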